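\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=33mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tn}{\mathrm{tan}}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\spe}{\operatorname{sp}_{\mathrm{ess}}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\WF}{\operatorname{WF}}


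\begin{document}

\title[The essential spectrum of the Riccati operator]{The essential spectrum of the Riccati operator for Maxwell's equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask for the essential spectrum of the optimal cost operator in the boundary control problem for Maxwell's equations studied by Bucci and Eller, with zero conductivity. For Lipschitz anisotropic media in $C^{1,1}$ domains this operator splits, modulo compact operators, into a static and an oscillating part. The static part contributes explicit bands, which move with the time horizon. The oscillating part contributes a sequence which does not move, and which is given by an eigenvalue problem for the wave impedance on the boundary. We prove the latter statement for short horizons in $C^1$ anisotropic media with $C^2$ boundary. We also prove it for any horizon in smooth isotropic media with smooth boundary, provided almost every normal ray undergoes only finitely many reflections, all of them oblique. For an empty convex cavity with analytic, positively curved boundary we find the essential spectrum for every horizon: the sequence never changes, unless the cavity has constant width.
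\end{abstract}

\maketitle

\section{Introduction and main result}

Let $\Omega\subset\R^3$ be a bounded domain with boundary $\Gamma$ and exterior unit normal $\nu$, filled with a material of zero conductivity. Starting at time $t$, a surface current $g$ drives the electromagnetic field $y=(e,h)$ according to
\begin{equation}\label{e:maxwell}
\begin{cases}
\ve\,\partial_r e-\nabla\times h=0,\quad \mu\,\partial_r h+\nabla\times e=0 & \text{in }(t,T)\times\Omega,\\
\nu\times h=g & \text{on }(t,T)\times\Gamma,\\
y(t)=y_0 & \text{in }\Omega.
\end{cases}
\end{equation}
The matrices $\ve$ and $\mu$ are real, symmetric, uniformly positive definite and independent of the time $r$. We use three levels of regularity. The first is that of Bucci and Eller \cite{BE}, and it is always in force.
\begin{itemize}
\item[(H0)] $\Gamma$ is of class $C^{1,1}$, and $\ve,\mu$ are Lipschitz.
\item[(H1)] $\Gamma$ is of class $C^2$, and $\ve,\mu\in C^1(\overline\Omega)$.
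\item[(H2)] $\Gamma$ is of class $C^\infty$, and $\ve,\mu\in C^\infty(\overline\Omega)$ are scalar.
\end{itemize}
As in \cite{BE}, the state space $Y=L^2(\Omega,\C^6)$ and the control space $U=H^{1/2}_\tn(\Gamma)$ are normed by
\[
\|y\|_Y^2=\int_\Omega\langle\ve e,e\rangle+\langle\mu h,h\rangle\,dx,
\qquad \|u\|_U^2=(\sqrt{-\Delta_\Gamma}\,u,u)_\Gamma .
\]
Here $(\cdot,\cdot)_\Gamma$ is the $L^2(\Gamma)$ pairing, and we let the Laplace--Beltrami operator act on the Cartesian components of $u$. Given $\alpha>0$, the optimal cost (or Riccati) operator $P(t)$ is defined by
\begin{equation}\label{e:cost}
(P(t)y_0,y_0)_Y=\min_{g\in L^2(t,T;U)}\Big\{\alpha\int_t^T\|g(r)\|_U^2\,dr+\|y(T)\|_Y^2\Big\}.
\end{equation}

Bucci and Eller obtain the optimal control in feedback form, and they approximate $P(t)$ by solutions of Riccati equations. For zero conductivity they prove that $P(t)$ is an isomorphism and, following Flandoli \cite{Fl}, they identify its inverse. Since the control $g=0$ costs exactly $\|y_0\|_Y^2$, the spectrum of $P(t)$ lies in $(0,1]$. It records the fractions of this cost that remain under optimal control. The essential spectrum records those which do not depend on any finite number of modes.

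\begin{problem}\label{p:problem}
Find the essential spectrum of $P(t)$. How does it depend on the medium, on the shape of the cavity, and on the horizon $\tau=T-t$?
\end{problem}

To our knowledge this question has not been raised before. The Riccati theory of hyperbolic equations \cite{LT} deals with the synthesis of the optimal control, and explicit Riccati operators are known mainly in one space dimension; see e.g.\ \cite{HJZ}. The closest results we know concern the scalar wave equation with \emph{interior} control. Dehman and Lebeau \cite{DL} showed that on a closed manifold the controllability Gramian is pseudodifferential, its symbol being an integral of the control weight along geodesics; see also \cite{LN}. Gradient fields are known to produce essential spectrum for the Maxwell system itself \cite{La,ABMW}, but that is a different spectral problem, in which no control occurs.

Problem~\ref{p:problem} is shaped by the half derivative in the control norm. This is imposed in \cite{BE} because the boundary condition is conservative and does not satisfy the Kreiss--Sakamoto condition \cite{El}. Informally, a bounded sequence of controls can lose compactness in three ways. If it oscillates along $\Gamma$ only, it charges the boundary like a capacitor. If it oscillates in time only, it radiates along the normals. If it oscillates in both, it could resonate with a surface wave. We show that the third mechanism is absent in every medium satisfying (H0), and we compute the contributions of the other two. For the scalar Neumann problem, the analogous absence follows from the trace theorem of Tataru \cite{Ta}. That theorem does not cover the anisotropic Maxwell system, whose characteristics have variable multiplicity.

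\subsection{Main results}
Let $A$ be the skew-adjoint generator of \eqref{e:maxwell} with $g=0$. We split $Y$ into the \emph{static} fields $Y_0=\ker A$ and the \emph{oscillating} fields $Y_1=Y_0^\perp$, and we write $P_j(t)$ for the compression of $P(t)$ to $Y_j$.

At $x\in\Gamma$ let $\ve_\Gamma$ be the inverse of the compression of $\ve^{-1}$ to the tangent plane, and define $\mu_\Gamma$ likewise. Set
\begin{equation}\label{e:band}
\cB=\Big\{\big(\langle\ve\nu,\nu\rangle\,\langle\ve_\Gamma\xi,\xi\rangle\big)^{-1/2}\colon x\in\Gamma,\ \xi\in T_x\Gamma,\ |\xi|=1\Big\}.
\end{equation}
Each component of $\Gamma$ contributes a compact interval, possibly a point, to $\cB$. The \emph{impedance at normal incidence} is the unique positive definite symmetric map $Z(x)$ of the tangent plane with
\begin{equation}\label{e:Z}
Z\ve_\Gamma Z=(\det\mu_\Gamma)\,\mu_\Gamma^{-1}.
\end{equation}
For scalar coefficients $\cB$ is the range of $1/\ve$ on $\Gamma$, and $Z=\sqrt{\mu/\ve}$. Let $\Lambda$ be the positive operator in $L^2_\tn(\Gamma)$ whose quadratic form is $\|u\|^2_U$. We denote by $\kappa_1\ge\kappa_2\ge\dots>0$ the eigenvalues of
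\begin{equation}\label{e:kappa}
Zu=\kappa\,\Lambda u\quad\text{on }\Gamma;
\end{equation}
they tend to zero.

Two geometric notions are needed for long horizons. Under (H2), a \emph{ray} is a unit speed geodesic of the metric $\ve\mu\,|dx|^2$, reflected at $\Gamma$ by the usual law. Let $O_\tau$ be the open set of those $x\in\Gamma$ for which the ray leaving $x$ along the inner normal meets $\Gamma$ finitely often during $(0,\tau]$, never tangentially and never perpendicularly.

Next, suppose that $\Omega$ is convex with Gauss curvature $K>0$ and has constant width $d$. Then the tangent planes at $x$ and at $x^*=x-d\,\nu(x)$ are parallel, and we define on $L^2_\tn(\Gamma)$
\begin{equation}\label{e:Dn}
(Ru)(x)=\Big(\frac{K(x)}{K(x^*)}\Big)^{1/2}u(x^*),\qquad
D_n=\sum_{j=0}^{n-1}R^j\Lambda^{-1}R^j,\qquad D_0=0 .
\end{equation}
The operators $D_n$ are compact. For a ball, $D_n=n\Lambda^{-1}$.

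\begin{theorem}[Main result]\label{t:main}
Assume {\rm(H0)} and zero conductivity, and let $\tau=T-t>0$.
\begin{enumerate}
\item[\bf S1.] The operator $P(t)-P_0(t)\oplus P_1(t)$ is compact, so that $\spe P(t)$ is the union of $\spe P_0(t)$ and $\spe P_1(t)$. Moreover,
\begin{equation}\label{e:static}
\spe P_0(t)=\{1\}\cup\Big\{\frac{\alpha}{\alpha+\tau b}\colon b\in\cB\Big\}.
\end{equation}

\item[\bf S2.] Under {\rm(H1)} there is $\tau_0=\tau_0(\Omega,\ve,\mu)>0$ such that, for $\tau<\tau_0$,
\begin{equation}\label{e:oscillating}
\spe P_1(t)=\{1\}\cup\Big\{\frac{\alpha}{\alpha+2\kappa_j}\colon j\ge1\Big\}.
\end{equation}

\item[\bf S3.] Under {\rm(H2)}, formula \eqref{e:oscillating} holds for every $\tau$ such that $\Gamma\setminus O_\tau$ has zero area.

\smallskip
\item[\bf S4.] Let $\ve=\mu=1$, and let $\Omega$ be convex with $C^\infty$ boundary and $K>0$. If $\Omega$ has constant width $d$, then for every $\tau$
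\begin{equation}\label{e:width}
\spe P_1(t)=\Big\{\frac{\alpha}{\alpha+2\kappa}\colon
\kappa\in\spec D_{\lfloor\tau/d\rfloor}\cup\spec D_{\lceil\tau/d\rceil}\Big\}.
\end{equation}
If $\Gamma$ is real analytic and $\Omega$ does not have constant width, then \eqref{e:oscillating} holds for every $\tau$.
\end{enumerate}
\end{theorem}

The number $m(\tau)=\min\spe P_1(t)$ is the least limit of optimal costs along orthonormal sequences of oscillating initial fields. One might expect it to tend to $1$ as $\tau\to0$, and to decrease as more time is allowed. The first expectation is false by S2. In analytic convex cavities, the second singles out the bodies of constant width.

\begin{corollary}\label{c:dichotomy}
Let $\ve=\mu=1$, and let $\Omega$ be convex with real analytic boundary and $K>0$. Then $Y$ has an orthonormal basis of eigenvectors of $P(t)$, for every $t$. If $\Omega$ does not have constant width, then
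\[
m(\tau)=\frac{\alpha}{\alpha+2\kappa_1}\qquad\text{for all }\tau>0 .
\]
If $\Omega$ has constant width $d$, this equality holds exactly for $\tau\le d$, and $m(\tau)\le\alpha/(\alpha+\kappa_1\tau/d)$ for all $\tau$.
\end{corollary}

We do not treat conducting media or isolated eigenvalues of finite multiplicity. For anisotropic media we determine $\spe P_1(t)$ for short horizons only.

\subsection{An outline of the paper}
Section~\ref{s:setup} relates $P(t)$ to the transfer function of \eqref{e:maxwell}. In Section~\ref{s:surface} we exclude surface waves and deduce a compactness property of boundary traces, Proposition~\ref{p:compact}, on which all four statements rest. Statement S1 is proved in Section~\ref{s:static}. In Section~\ref{s:short} we prove S2 by an energy estimate which needs no assumption on the multiplicity of the characteristics. Section~\ref{s:long} contains the proofs of S3, S4 and the corollary.

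\section{On the Riccati operator and the transfer function}\label{s:setup}

We write $X\equiv X'$ if $X-X'$ is compact, and $\|X\|_{\rm ess}$ for the essential norm.

\subsection{The inverse of the optimal cost operator}
No nonzero constant vector is tangent to a whole component of $\Gamma$. Hence $\|\cdot\|_U$ is equivalent to the $H^{1/2}$ norm on tangential fields, and $\Lambda$ extends to the Riesz map from $U$ onto $U'=H^{-1/2}_\tn(\Gamma)$. We denote by $\pi_n$ the orthogonal projection of $U$ onto the span of the first $n$ eigenfields of $\Lambda$. It acts pointwise in time on $\cU=L^2(0,\tau;U)$.

We use the following facts from \cite[Section~2]{BE}. Problem \eqref{e:maxwell} reads $y'=Ay+Bg$, where
\[
\cD(A)=H(\mathrm{curl},\Omega)\times H_0(\mathrm{curl},\Omega),\qquad B^*(e,h)=\Lambda^{-1}e_\tn .
\]
The operator $B$ is admissible, that is, $(\Psi y)(r)=B^*e^{rA}y$ extends to a bounded operator $\Psi\colon Y\to\cU$.

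After a shift of time we have $y(T)=e^{\tau A}(y_0+\Psi^*g)$. The functional in \eqref{e:cost} thus equals $\alpha\|g\|_\cU^2+\|y_0+\Psi^*g\|_Y^2$, and minimizing it gives
\begin{equation}\label{e:P}
P(t)=(I+\alpha^{-1}\Psi^*\Psi)^{-1}.
\end{equation}
For $\alpha=1$ this is contained in \cite[Proposition~5.2]{BE}. We set
\[
\Psi_j=\Psi|_{Y_j},\qquad W_j=\Psi_j\Psi_j^*,\qquad W=\Psi\Psi^*=W_0+W_1 .
\]
The range of $\Psi_0$ consists of functions constant in time, so $\pi_n\Psi_0$ has finite rank.

\subsection{Local coordinates. A trace estimate}
Flatten a piece of $\Gamma$ by an orientation preserving diffeomorphism as regular as $\Gamma$, and transform $e$ and $h$ as one-forms. Maxwell's equations keep their form in $\R^3_+=\{x=(x',x_3)\colon x_3>0\}$. The new matrix $\cE=\operatorname{diag}(\ve,\mu)$ is real, symmetric and positive definite. It is Lipschitz under (H0) and $C^1$ under (H1). We extend it to $\R^3_+$ with the same properties, constant for large $|x|$. To \emph{localize} a field means to transform it and multiply it by a smooth cut-off function.

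Define real symmetric matrices $M_j$ by $\sum M_j\partial_j(e,h)=(\nabla\times h,-\nabla\times e)$. The nonzero entries of $M_3(e,h)$ are, up to sign, $e_1,e_2,h_1,h_2$. For $\omega\ge1$ and $\xi\in\R^2$ put
\[
s(x,\xi)=\cE(x)-\xi_1M_1-\xi_2M_2,\qquad
\cL=\sum_j M_j\partial_j-i\omega\cE=M_3\partial_3-i\omega\,s(x,D'/\omega),
\]
where $D'=-i\nabla_{x'}$. Fix $\delta>0$ with $\cE\ge3\delta$, so that $s\ge\delta$ for $|\xi|\le2\delta$. Let $\Theta=\theta(D'/\omega)$, where $\theta\in C_c^\infty(\{|\xi|<2\delta\})$ equals $1$ for $|\xi|\le\delta$. A prime on a function denotes $\partial_3$, and $z(0)$ is the trace of $z$ on $x_3=0$. Norms without subscript are $L^2$ norms.

\begin{lemma}\label{l:trace}
Let $z,\cL z\in L^2(\R^3_+)$ and $w=M_3z$. Then, uniformly in $\omega\ge1$,
\[
\|\Theta w(0)\|+\|(I-\Theta)w(0)\|_{H^{-1/2}}\lesssim\|z\|+\|\cL z\|.
\]
\end{lemma}

\begin{proof}
The function $V=\Theta w$ satisfies $V'=i\omega S\Theta z+F$, where
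\[
S=\cE-\omega^{-1}(M_1D_1+M_2D_2)\mathbf 1_{\{|D'|\le2\delta\omega\}},\qquad
F=\Theta\cL z+i\omega[\Theta,\cE]z .
\]
Since $\cE$ is Lipschitz, Schur's test gives $\|F\|\lesssim\|z\|+\|\cL z\|$. The operator $S$ is bounded, self-adjoint and uniformly positive on $L^2(\R^2)$, and it is Lipschitz in $x_3$. Differentiate $(S^{-1}V,V)_{L^2(\R^2)}$ in $x_3$. The only term containing the factor $\omega$ is $2\Re\,i\omega(\Theta z,M_3\Theta z)=0$. Integration yields $\|V(0)\|^2\lesssim\|z\|^2+\|z\|\|F\|$.

For the second term take the Fourier transform in $x'$, with dual variable $\zeta$. With norms in $L^2(0,\infty)$,
\[
|\hat w(\zeta,0)|^2\le2\|\hat w\|\|\hat w'\|
\le2\|\hat z\|\big(|\zeta|\|\hat z\|+\omega\|\widehat{\cE z}\|+\|\widehat{\cL z}\|\big).
\]
Divide by $|\zeta|$ and integrate over $|\zeta|\ge\delta\omega$.
\end{proof}

\subsection{The transfer function}
For $u\in U$ and $\lambda=\gamma+i\omega$ with $\gamma\ge1$, the field $(e,h)=(\lambda-A)^{-1}Bu$ is the unique solution in $H(\mathrm{curl},\Omega)^2$ of
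\begin{equation}\label{e:harmonic}
\lambda\ve e=\nabla\times h,\quad\lambda\mu h=-\nabla\times e\quad\text{in }\Omega,\qquad\nu\times h=u\quad\text{on }\Gamma .
\end{equation}
By admissibility its norm in $Y$ is at most $C\|u\|_U$, with $C$ independent of $\lambda$. Set $\cN(\lambda)u=e_\tn$. Lemma~\ref{l:trace} shows that, for fixed $\gamma$,
\begin{equation}\label{e:Nbounded}
\sup_{\omega\in\R}\|\cN(\gamma+i\omega)\|_{U\to U'}<\infty .
\end{equation}
Here and below, negative $\omega$ are reduced to positive ones by complex conjugation.

For an operator $X$ on $\cU$ and $u,v\in U$, define $X_{uv}$ on $L^2(0,\tau)$ by
\[
(X_{uv}\phi,\psi)=(X(\phi u),\psi v)_\cU .
\]
Given $\phi\in C_c^\infty(0,\tau)$, let $(e,h)$ solve Maxwell's equations with zero data at $r=0$ and control $\phi u$. This solution is smooth in $r$ with values in $H(\mathrm{curl},\Omega)^2$. Put $(F_{uv}\phi)(r)=(e_\tn(r),v)_\Gamma$. Polarizing the energy identity $\partial_r\|y\|_Y^2=2\Re(e_\tn,g)_\Gamma$, we obtain
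\begin{equation}\label{e:energy}
W_{uv}=F_{uv}+F_{vu}^* .
\end{equation}
Identities of this kind are familiar from the boundary control method; see \cite{KLS}. Let $T_a$ denote the right shift by $a\ge0$ on $L^2(0,\tau)$.

\begin{lemma}\label{l:time}
For $\gamma\ge1$, $d>0$ and any bounded sequence $(c_j)_{j\ge0}$,
\[
\Big\|F_{uv}-\sum_jc_jT_{jd}\Big\|_{\rm ess}\le e^{\gamma\tau}\limsup_{|\omega|\to\infty}
\Big|(\cN(\lambda)u,v)_\Gamma-\sum_jc_je^{-jd\lambda}\Big|,\qquad\lambda=\gamma+i\omega .
\]
\end{lemma}

\begin{proof}
Let $n(\omega)$ be the function inside the modulus; it is bounded by \eqref{e:Nbounded}. By the Laplace transform, the operator on the left is the compression of $e^{\gamma r}n(D_r)e^{-\gamma r}$ to $(0,\tau)$. The part of $n$ on any bounded interval contributes a Hilbert--Schmidt operator. The rest is estimated by Plancherel's theorem.
\end{proof}

\section{Absence of surface waves. Compactness of traces}\label{s:surface}

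We begin with a half-space and constant coefficients. Surface waves in this setting are usually counted by the impedance method of Barnett and Lothe \cite{BL}; see \cite{DS} for electromagnetic waves. We claim no priority for the next lemma, and give a direct proof.

\begin{lemma}\label{l:nosurface}
Let $\cE$ be constant and $\xi\in\R^2$. If $z=(e,h)\in H^1(0,\infty)$ satisfies $M_3z'=is(\xi)z$ and $h_1(0)=h_2(0)=0$, then $z=0$.
\end{lemma}

\begin{proof}
After a rotation, $\xi=(\xi_1,0)$. With $\nabla=(i\xi_1,0,\partial_3)$ the system reads
\[
\nabla\times h=i\ve e,\qquad\nabla\times e=-i\mu h,
\]
and it implies $\nabla\cdot\mu h=0$. The third components are $(\ve e)_3=\xi_1h_2$ and $(\mu h)_3=-\xi_1e_2$. They express $e_3,h_3$ in terms of $w=(e_1,e_2,h_1,h_2)$, and what remains is $w'=iNw$ with a \emph{real} $4\times4$ matrix $N$. The eigenvalues $k$ of $N$ correspond to the solutions $e^{ikx_3}z_0$.

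\smallskip\noindent
{\bf a.} Suppose that $N$ has a real eigenvalue. Then at most one eigenvalue, counted with multiplicity, lies in the upper half-plane. So a nonzero $z$ would have the form $e^{ikx_3}z_0$ with $\Im k>0$. The boundary condition gives $h=(0,0,h_3)$, and $\nabla\cdot\mu h=0$ becomes $(\xi_1\mu_{13}+k\mu_{33})h_3=0$. Thus $h=0$, and then $e=0$.

\smallskip\noindent
{\bf b.} Suppose that $N$ has no real eigenvalue. Then $\xi_1\ne0$, because $s(0)$ is positive definite. For $k\in\R$ and $\zeta=(\xi_1,0,k)$ consider the symmetric eigenvalue problem
\[
-\zeta\times\ve^{-1}(\zeta\times a)=\rho\,\mu a .
\]
It has the eigenvalue $0$, with eigenvector $\zeta$, and two positive eigenvalues. These are continuous in $k$, tend to infinity with $|k|$, and by assumption never equal $1$. Hence they always exceed $1$:
\begin{equation}\label{e:subsonic}
\langle\ve^{-1}(\zeta\times a),\zeta\times a\rangle>\langle\mu a,a\rangle
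\qquad\text{if }a\ne0,\ \zeta\cdot\mu a=0 .
\end{equation}
Multiply $z$ by a unimodular constant so that $e_2(0)$ is real, and set $z(x_3)=\overline{z(-x_3)}$ for $x_3<0$. The system then holds on both half-lines, and $h_1$, $h_2$ and $(\mu h)_3=-\xi_1e_2$ are continuous at $0$. Therefore $\nabla\times h=i\ve e$ and $\nabla\cdot\mu h=0$ hold on all of $\R$. If $h\ne0$, Plancherel's theorem and \eqref{e:subsonic} give
\[
\int_\R\langle\ve e,e\rangle\,dx_3>\int_\R\langle\mu h,h\rangle\,dx_3 .
\]
On the other hand, the boundary condition gives $\int\langle\nabla\times h,e\rangle=\int\langle h,\nabla\times e\rangle$ on each half-line, which says that the two integrals are equal. So $h=0$ and $e=0$.
\end{proof}

We return to variable coefficients.

\begin{lemma}\label{l:small}
Let $\omega\to\infty$, and let $z=z_\omega\in H^1(\R^3_+)$ satisfy $h_1(0)=h_2(0)=0$ and
\begin{equation}\label{e:quasimode}
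\|z\|+\|\cL z\|+\omega^{-1}\|\nabla z\|=O(1).
\end{equation}
Then $\|z(0)\|^2=o(\omega)$.
\end{lemma}

\begin{proof}
Let $\cL_0$ be $\cL$ with $\cE$ frozen at an arbitrary point. We claim that for each $\eta>0$ there is $C_\eta$, independent of that point and of $\omega$, such that
\begin{equation}\label{e:frozen}
\omega^{-1}\|z(0)\|^2\le\eta\big(\|z\|^2+\omega^{-2}\|\nabla z\|^2\big)+C_\eta\,\omega^{-2}\|\cL_0z\|^2
\end{equation}
for all $z\in H^1$ satisfying the boundary condition. By scaling we may take $\omega=1$, and by Fourier transform we may fix the tangential frequency $\xi$. For $|\xi|\ge1/\eta$,
\[
|z(0)|^2\le2\|z\|\|z'\|\le\eta\big(|\xi|^2\|z\|^2+\|z'\|^2\big).
\]
Suppose that the estimate fails for $|\xi|\le1/\eta$. Then there are convergent sequences $\xi_n$ and $\cE_n$, and functions $z_n$ bounded in $H^1(0,\infty)$, with $|z_n(0)|=1$ and $M_3z_n'-is_n(\xi_n)z_n\to0$ in $L^2$. A weak limit of $z_n$ contradicts Lemma~\ref{l:nosurface}. This proves \eqref{e:frozen}.

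Take a partition $\sum\chi_j^2=1$ whose supports have diameter $O(\omega^{-1/2})$ and bounded overlap, with $|\nabla\chi_j|\lesssim\omega^{1/2}$. Freeze $\cE$ at a point of $\operatorname{supp}\chi_j$. On that set $|\cL_0(\chi_jz)|\lesssim|\cL z|+\omega^{1/2}|z|$. Apply \eqref{e:frozen} to each $\chi_jz$ and sum. By \eqref{e:quasimode},
\[
\omega^{-1}\|z(0)\|^2\lesssim\eta+C_\eta\,\omega^{-1}.
\]
Let $\omega\to\infty$ and then $\eta\to0$.
\end{proof}

The next result says that the admissibility estimate is never saturated by oscillating fields at high tangential frequencies.

\begin{proposition}\label{p:compact}
Under {\rm(H0)}, for every $\tau>0$ we have $\|(I-\pi_n)\Psi_1\|\to0$ as $n\to\infty$.
\end{proposition}

\begin{proof}
{\bf a.} A field in $Y_1$ is orthogonal to $\nabla H^1(\Omega)\times\nabla H^1_0(\Omega)$. Hence $\nabla\cdot\ve e=\nabla\cdot\mu h=0$ in $\Omega$ and $\langle\ve e,\nu\rangle=0$ on $\Gamma$. Under (H0), these conditions together with $\nu\times h=0$ imply the Gaffney--Friedrichs estimate \cite[Theorem~1.1]{FP}:
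\begin{equation}\label{e:gaffney}
y\in H^1(\Omega),\qquad\|y\|_{H^1}\lesssim\|y\|_Y+\|Ay\|_Y\qquad\text{for }y\in\cD(A)\cap Y_1 .
\end{equation}
In particular, the spectral subspace $E_k$ of $-iA|_{Y_1}$ for the interval $[k,k+1)$ has finite dimension. We claim that
\[
\mathcal T=\{B^*y\colon y\in E_k,\ \|y\|_Y\le1,\ k\in\mathbb Z\}
\]
is relatively compact in $U$.

It suffices to consider a sequence with $\omega=k\to+\infty$, and to extract a subsequence along which $e_\tn$ converges in $H^{-1/2}$. By \eqref{e:gaffney}, the localized fields $z$ satisfy \eqref{e:quasimode}. Lemma~\ref{l:small} gives
\[
\|(I-\Theta)M_3z(0)\|_{H^{-1/2}}\lesssim\omega^{-1/2}\|z(0)\|\longrightarrow0 .
\]
By Lemma~\ref{l:trace}, $\Theta M_3z(0)$ is bounded in $L^2$, hence relatively compact in $H^{-1/2}_{\rm loc}$. Since the traces $z(0)$ have a fixed compact support, the claim follows. Consequently
\[
\eta_n:=\sup_{u\in\mathcal T}\|(I-\pi_n)u\|_U\longrightarrow0 .
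\]

\smallskip\noindent
{\bf b.} Choose a Schwartz function $\phi$ with $|\phi|\ge1$ on $[0,\tau]$ and $\operatorname{supp}\hat\phi\subset[-\frac12,\frac12]$. Let $y\in Y_1$ be a finite sum of eigenvectors of $A$. The Fourier transform of $\phi(r)e^{rA}y$ at $\omega$ is $\hat\phi(\omega+iA)y$, which lies in the sum of two of the spaces $E_k$. By Plancherel's theorem,
\[
\|(I-\pi_n)\Psi y\|_\cU^2\le\frac{2\eta_n^2}{2\pi}\int_\R\|\hat\phi(\omega+iA)y\|_Y^2\,d\omega
=2\eta_n^2\|\phi\|^2\|y\|_Y^2 .\qedhere
\]
\end{proof}

\begin{corollary}\label{c:reduction}
{\rm a)} We have $P(t)\equiv(I+\alpha^{-1}\Psi_0^*\Psi_0)^{-1}\oplus(I+\alpha^{-1}\Psi_1^*\Psi_1)^{-1}$.

{\rm b)} Let $X\ge0$ be a bounded operator on $\cU$ with $\|\pi_nX\pi_n-X\|\to0$. Suppose that $W_{uv}\equiv X_{uv}$ for all eigenfields $u,v$ of $\Lambda$. Then $W_1\equiv X$. If, moreover, $0$ is an accumulation point of $\spe X$, then
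\[
\spe P_1(t)=\{\alpha/(\alpha+b)\colon b\in\spe X\}.
\]
\end{corollary}

\begin{proof}
The operator $\Psi_0^*\Psi_1$ is the norm limit of the finite rank operators $\Psi_0^*\pi_n\Psi_1$. So a) follows from \eqref{e:P}.

In b), $\pi_n(W-X)\pi_n$ is compact and $\pi_nW_0\pi_n$ has finite rank. Thus $\pi_n(W_1-X)\pi_n$ is compact, and it converges in norm to $W_1-X$. Finally, $\Psi_1^*\Psi_1$ and $\Psi_1\Psi_1^*$ have the same nonzero essential spectrum, and essential spectra are closed.
\end{proof}

\section{The static part}\label{s:static}

In view of Corollary~\ref{c:reduction}~a), statement S1 follows from the next result.

\begin{proposition}
Under {\rm(H0)}, $\spe\Psi_0^*\Psi_0=\{0\}\cup\tau\cB$.
\end{proposition}

\begin{proof}
{\bf a.} On $Y_0$ we have $\|\Psi_0y\|_\cU^2=\tau\|e_\tn\|_{U'}^2$. This vanishes on the magnetic fields in $Y_0$ and on $\nabla H^1_0(\Omega)\times\{0\}$, which accounts for the point $0$. Gradients have finite codimension among curl-free fields. Up to a finite-dimensional space, what remains of $Y_0$ therefore consists of the fields $(\nabla\varphi,0)$ with $\nabla\cdot\ve\nabla\varphi=0$. We identify such a field with $f=\varphi|_\Gamma\in H^{1/2}(\Gamma)/\C$, and put
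\[
q_0[f]=\min_{\varphi|_\Gamma=f}\int_\Omega\langle\ve\nabla\varphi,\nabla\varphi\rangle\,dx,\qquad
q_1[f]=\sup_{0\ne u\in U}\frac{|(\nabla_\Gamma f,u)_\Gamma|^2}{\|u\|_U^2}.
\]
Let $E$ be the operator which represents $q_1$ in the inner product $q_0$. We must show that $\spe E=\cB$.

\smallskip\noindent
{\bf b.} Suppose that $\Gamma$ and $\ve$ are smooth. Then $q_0$ is the form of the Dirichlet-to-Neumann map, a pseudodifferential operator with principal symbol
\[
\big(\langle\ve\nu,\nu\rangle\langle\ve\xi,\xi\rangle-\langle\ve\nu,\xi\rangle^2\big)^{1/2}
=\big(\langle\ve\nu,\nu\rangle\langle\ve_\Gamma\xi,\xi\rangle\big)^{1/2}.
\]
The operator $\Lambda$ has the scalar principal symbol $|\xi|$. So $q_1$ is the form of the operator $-\operatorname{div}_\Gamma\Lambda^{-1}\nabla_\Gamma$, whose principal symbol is $|\xi|$. Up to finite rank, $E$ is thus a classical operator of order zero, and its principal symbol is the quotient of these two. The essential spectrum of such an operator is the range of its principal symbol, here $\cB$.

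\smallskip\noindent
{\bf c.} In general, write $\Gamma$ as the graph of a $C^{1,1}$ function over a smooth surface, along a smooth transversal flow, and mollify that function. This yields diffeomorphisms $\Phi_k$ of $\overline\Omega$ onto smooth domains, with $\Phi_k\to\mathrm{id}$ in $C^{1,3/4}$. Take smooth coefficients $\ve_k$ converging uniformly to an extension of $\ve$. Transport functions by $\Phi_k$, and tangential fields by the Piola transform, which preserves $(\nabla_\Gamma f,u)_\Gamma$.

The form $q_0$, the $L^2(\Gamma)$ norm and the Dirichlet integral on $\Gamma$ change by factors $1+o(1)$, uniformly in their argument. So does
\[
(\sqrt{-\Delta_\Gamma}f,f)_\Gamma=\frac1\pi\int_0^\infty\inf_{f_1}\big(\|f-f_1\|^2+\varsigma^{-1}\|\nabla_\Gamma f_1\|^2\big)\frac{d\varsigma}{\sqrt\varsigma}.
\]
The Piola transform multiplies Cartesian components by a matrix which tends to the identity in $C^{0,3/4}$, hence as a multiplier of $H^{1/2}$. Therefore $\|\cdot\|_U$ and $q_1$ also change by factors $1+o(1)$.

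After normalizing the inner products, the operators $E_k$ of the smooth problems are thus self-adjoint operators on a fixed space which converge to $E$ in norm. Their essential spectra converge to $\spe E$ in the Hausdorff distance. By step b they also converge to $\cB$.
\end{proof}

\section{The oscillating part: The case of short horizons}\label{s:short}

The following estimate says that the boundary responds to a rapidly alternating current with the impedance $Z$, and that no echo arrives before a time $\tau_0$. The proof uses semiclassical measures at the boundary, in the spirit of \cite{GL,BuL}. We separate only the waves approaching $\Gamma$ from those leaving it. The two polarizations are never separated, so their speeds may cross.

\begin{proposition}\label{p:noecho}
Under {\rm(H1)} there are $\tau_0,\gamma_0,C>0$ such that, for $\gamma\ge\gamma_0$ and $u,v\in U$,
\[
\limsup_{|\omega|\to\infty}\big|(\cN(\gamma+i\omega)u-Zu,v)_\Gamma\big|\le Ce^{-\gamma\tau_0}\|u\|_U\|v\|_U .
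\]
\end{proposition}

\begin{proof}
Fix $\gamma\ge1$ and $u$ with $\|u\|_U=1$. By \eqref{e:Nbounded}, it suffices to take a sequence $\omega\to+\infty$ along which $\cN(\gamma+i\omega)u\rightharpoonup e_\infty$ in $U'$, and to prove
\begin{equation}\label{e:goal}
\|e_\infty-Zu\|_{L^2(\Gamma)}\le Ce^{-\gamma\tau_0}.
\end{equation}
Since $\Gamma$ is compact, we may work near the origin of one chart. Let $z$ be the localized solution of \eqref{e:harmonic}. We take the cut-off equal to $1$ for $|x|\le4\rho$, where $4\rho<\delta$. Then
\begin{equation}\label{e:local}
\cL z=\gamma\cE z+f,\qquad\|z\|+\|f\|\le C,\qquad f=0\ \text{ for }|x|\le4\rho .
\end{equation}
Constants $c,C$ do not depend on $\gamma$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\omega\to\infty$ with $\gamma$ fixed.

\smallskip\noindent
{\bf a.} \emph{A tangential calculus.} For $j=0,1$ let $\cS^j$ consist of the compactly supported matrix functions $b(x,\xi)$ on $\overline{\R^3_+}\times\{|\xi|<\delta\}$ all of whose $\xi$-derivatives are of class $C^j$. The operator $\Op(b)=b(x,D'/\omega)$ has a kernel $\omega^2\check b(x,\omega(x'-y'))$, with $\check b$ rapidly decreasing in its second argument. By Schur's test it is uniformly bounded on $L^2$. For symbols in $\cS^0$, uniform continuity in $x$ gives
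\[
\Op(a)\Op(b)=\Op(ab)+o(1),\qquad\Op(b)^*=\Op(b^*)+o(1)
\]
in operator norm. For symbols in $\cS^1$, a first order Taylor expansion of the kernels in $x'$ gives in the same way
\begin{equation}\label{e:calculus}
\begin{split}
i\omega\big(\Op(a)\Op(b)-\Op(ab)\big)&=\Op(\partial_\xi a\cdot\partial_{x'}b)+o(1),\\
i\omega\big(\Op(b)^*-\Op(b^*)\big)&=\Op(\partial_\xi\cdot\partial_{x'}b^*)+o(1).
\end{split}
\end{equation}
The product formulas remain valid if one factor is $\cE$ or $s$.

After passing to a subsequence, there is a non-negative Hermitian matrix measure $\mathfrak m$ on $\overline{\R^3_+}\times\{|\xi|<\delta\}$, of total mass at most $C$, such that
\[
(\Op(b)z,z)\longrightarrow\int\tr(b\,d\mathfrak m)\qquad\text{for all }b\in\cS^0 .
\]

\smallskip\noindent
{\bf b.} \emph{Structure of the measure.} Let $w=M_3z$, and let $q\in\cS^1$ be smooth. By Lemma~\ref{l:trace}, $w(0)$ is bounded in $H^{-1/2}$, and $\Op(q)w(0)=\Op(q)\Theta w(0)$ is $O(\omega^{1/2})$ in $H^{1/2}$. Integrate $\partial_3(\Op(q)w,w)_{L^2(\R^2)}$ over $x_3>0$, use \eqref{e:local}, and divide by $i\omega$. The boundary term disappears in the limit, and we get
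\[
\int\tr\big((M_3qs-sqM_3)\,d\mathfrak m\big)=0 .
\]
As $q$ is arbitrary, $s\,\mathfrak m\,M_3=M_3\,\mathfrak m\,s$. Equivalently, $\widetilde{\mathfrak m}=s^{1/2}\mathfrak m\,s^{1/2}$ commutes with the symmetric matrix $G=s^{-1/2}M_3s^{-1/2}$.

Like $M_3$, the matrix $G$ has two positive, two zero and two negative eigenvalues. The orthogonal projection $\Pi$ onto its positive spectral subspace is therefore as regular as $s$. So is the symmetric matrix $k$ which inverts $G$ on the range of $\Pi$ and vanishes on $\ker\Pi$. With $b=\Pi s^{-1/2}$ we have $bM_3=\Pi Gs^{1/2}$, whence
\begin{equation}\label{e:algebra}
bs=kbM_3,\qquad\mathfrak m\,(bM_3)^*=s^{-1/2}\mathfrak m_+,\qquad\text{where }\mathfrak m_+:=\widetilde{\mathfrak m}\,G\Pi .
\end{equation}
Because $\widetilde{\mathfrak m}$ commutes with $G$, the measure $\mathfrak m_+=\Pi\mathfrak m_+\Pi$ is Hermitian and non-negative.

\smallskip\noindent
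{\bf c.} \emph{An energy estimate for the approaching waves.} Let $a\ge0$ be a smooth scalar function supported in the ball $|(x,\xi)|\le3\rho$, and set $V=\Op(ab)w$. Multiply $k$ by a fixed cut-off function equal to $1$ near that ball, and let $\mathcal K=\frac12(\Op(k)+\Op(k)^*)$. From \eqref{e:local}, \eqref{e:calculus} and the first identity in \eqref{e:algebra} we obtain
\[
V'=i\omega\mathcal KV+\Op(\gamma ab\cE+b_1)z+o(1)\quad\text{in }L^2(\R^3_+).
\]
Here $b_1\in\cS^0$ and $|b_1|\le C(a+|\nabla_{x,\xi}a|)$, with $C$ independent of $a$. The term $\Op(ab)f$ is $o(1)$, because $f$ vanishes near the support of $a$.

Since $\mathcal K$ is self-adjoint, it drops out of $-\|V(0)\|^2=2\Re(V',V)$. The second identity in \eqref{e:algebra} then gives
\[
-\lim\|V(0)\|^2=2\Re\int a\,\tr\big((\gamma a\,\Pi s^{-1/2}\cE s^{-1/2}+b_1s^{-1/2})\,d\mathfrak m_+\big).
\]
As $s^{-1/2}\cE s^{-1/2}$ is uniformly positive definite, it follows that
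\begin{equation}\label{e:weighted}
\lim\|V(0)\|^2\le\int a\,\big(C_1(a+|\nabla a|)-c\gamma a\big)\,d\tr\mathfrak m_+ .
\end{equation}
Choose $a=\chi\exp(-\gamma\beta|(x,\xi)|^2)$, where $0\le\chi\le1$ is supported in the ball of radius $3\rho$ and equals $1$ on the ball of radius $2\rho$. Fix $\beta>0$ with $6C_1\rho\beta\le c/2$, and let $\gamma\ge2C_1/c$. In \eqref{e:weighted} the negative term then absorbs everything except the term containing $\nabla\chi$. Hence
\begin{equation}\label{e:V0}
\lim\|V(0)\|\le Ce^{-4\gamma\beta\rho^2}.
\end{equation}

\smallskip\noindent
{\bf d.} \emph{The limit of the traces.} The sequence $\Theta w(0)$ is bounded in $L^2$, and $(I-\Theta)w(0)\rightharpoonup0$ in $H^{-1/2}$. So $\Theta w(0)\rightharpoonup w_\infty$ in $L^2$, where near the origin $w_\infty$ represents the pair $(e_\tn,\nu\times h)=(e_\infty,u)$. On $x_3=0$, the operators $\Op(ab)^*$ converge strongly to multiplication by $(ab)^*|_{\xi=0}$. Thus $V(0)\rightharpoonup(ab)|_{\xi=0}\,w_\infty$, and \eqref{e:V0} yields
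\begin{equation}\label{e:bw}
\big\|\,b|_{\xi=0}\,w_\infty\big\|_{L^2(|x'|<\rho)}\le Ce^{-3\gamma\beta\rho^2}.
\end{equation}

At $\xi=0$ we have $s=\cE$. The restriction of $b$ to the range of $M_3$ has rank two. Its kernel consists of the data $M_3z(0)$ of the decaying solutions of the frozen system $M_3z'=\cE z$ on $x_3>0$. In the original coordinates, these are the solutions of \eqref{e:harmonic} with $\lambda=1$ and frozen coefficients which depend only on the distance to the tangent plane. For them $\ve e$ and $\mu h$ are tangential, and $j=\nu\times h$ satisfies
\[
j'=-\ve_\Gamma e_\tn,\qquad e_\tn'=-(\det\mu_\Gamma)\,\mu_\Gamma^{-1}j .
\]
By \eqref{e:Z} the two subspaces $e_\tn=\pm Zj$ are invariant, and on them $j'=\mp\ve_\Gamma Zj$. The eigenvalues of $\ve_\Gamma Z$ are positive, so the kernel in question is the graph of $Z$. Hence $|e_\infty-Zu|\le C\big|b|_{\xi=0}\,w_\infty\big|$ pointwise. Now \eqref{e:bw} gives \eqref{e:goal}, with $\tau_0$ the least value of $3\beta\rho^2$ over finitely many charts.
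\end{proof}

\begin{proof}[Proof of S2]
Let $\tau<\tau_0$. Combine Lemma~\ref{l:time} with Proposition~\ref{p:noecho} and let $\gamma\to\infty$. This gives $F_{uv}\equiv(Zu,v)_\Gamma I$, and by \eqref{e:energy}
\begin{equation}\label{e:Wuv}
W_{uv}\equiv2(Zu,v)_\Gamma\,I\qquad\text{for all }u,v\in U .
\end{equation}
The operator $\Lambda^{-1}Z$ is compact and positive on $U$, with eigenvalues $\kappa_j$. Let $X$ act on $\cU$ as $2\Lambda^{-1}Z$, pointwise in time. Each $2\kappa_j$ is an eigenvalue of $X$ of infinite multiplicity, and $\spe X=\{0\}\cup\{2\kappa_j\}$. Corollary~\ref{c:reduction}~b) gives \eqref{e:oscillating}.
\end{proof}

\begin{remark}
The strong continuity of $P(\cdot)$ proved in \cite{BE} cannot be improved. For $t<t'$, the operator $P(t)^{-1}-P(t')^{-1}$ is unitarily equivalent to $\alpha^{-1}\Psi^*\Psi$ with horizon $t'-t$. Under (H1) its norm is at least $2\kappa_1/\alpha$. Hence $\|P(t)-P(t')\|\ge c>0$ for \emph{all} distinct $t,t'\in[0,T]$.
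\end{remark}

\section{The oscillating part: The case of long horizons}\label{s:long}

\subsection{Cavities which do not refocus the normal rays}
We use the classical description of transversal reflection \cite{Tay}; see also \cite[Section~24.2]{Ho}. Let $h$ be an extendible distribution on $\R\times\Omega$ which solves a second order system with smooth coefficients and scalar principal part $\ve\mu\,\partial_r^2-\Delta$.
\begin{itemize}
\item In the interior, $\WF(h)$ is a union of null bicharacteristics.
\item Let $\varrho=(r,x;\omega,\xi)\in T^*(\R\times\Gamma)$ be hyperbolic, that is, $|\xi|^2<\ve\mu\,\omega^2$. Two half-bicharacteristics lie over $\varrho$. For each of them there is a first order pseudodifferential operator $N$ on $\R\times\Gamma$, with scalar principal symbol and elliptic at $\varrho$, such that this half-bicharacteristic avoids $\WF(h)$ if and only if $\varrho\notin\WF(\partial_\nu h-Nh)$.
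\end{itemize}

\begin{proof}[Proof of S3]
It suffices to establish \eqref{e:Wuv} for the given $\tau$.

\smallskip\noindent
{\bf a.} Let $u,v$ be smooth tangential fields with compact support in $O_\tau$. Let $(e,h)$ be the solution of Maxwell's equations which vanishes for $r<0$ and satisfies $\nu\times h=\delta_0(r)u$; it is a time derivative of a finite energy solution. Then $F_{uv}$ is convolution with the distribution $k_{uv}=(e_\tn,v)_\Gamma$. We claim that $k_{uv}$ is smooth near $(0,\tau]$.

Since $\nabla\cdot\mu h=0$, the field $h$ solves a system of the kind just described. Let $\varrho\notin\WF(\nu\times h)$ be hyperbolic, and suppose that the incident half-bicharacteristic avoids $\WF(h)$. Then $\partial_\nu h-Nh$ is smooth at $\varrho$. On the boundary, $\nabla\cdot\mu h=0$ reads
\[
\langle\partial_\nu h,\nu\rangle+\operatorname{div}_\Gamma h_\tn+(\text{terms of order zero in }h)=0 .
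\]
Substituting $Nh$ for $\partial_\nu h$, we obtain an equation for $\langle h,\nu\rangle$ which is elliptic at $\varrho$ and whose right-hand side is smooth there. So both $h|_\Gamma$ and $\partial_\nu h$ are smooth at $\varrho$. It follows that the reflected half-bicharacteristic avoids $\WF(h)$. It also follows that $\varrho\notin\WF(e_\tn)$, because $\ve\,\partial_re=\nabla\times h$.

Now let $0<r\le\tau$, $x\in O_\tau$ and $\omega\ne0$. Follow the broken bicharacteristic backwards from $(r,x;\omega,0)$. By the definition of $O_\tau$, it passes through finitely many hyperbolic points, all with $\xi\ne0$, and then enters the region of negative times, where $h=0$. Since $\WF(\nu\times h)\subset\{r=0,\ \xi=0\}$, the preceding paragraph applies at each reflection and at the end point. Thus $(r,x;\omega,0)\notin\WF(e_\tn)$. Only covectors with $\xi=0$ can produce singularities after integration over $\Gamma$, and the claim follows.

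\smallskip\noindent
{\bf b.} Divide $(0,\tau)$ into intervals $I_j$ of equal length less than $\tau_0/2$. The compression of $W_{uv}$ to a subinterval is a translate of the operator $W_{uv}$ for the corresponding shorter horizon. So the blocks of $W_{uv}-2(Zu,v)_\Gamma I$ between equal or adjacent intervals are compact, by the proof of S2. The other blocks have smooth kernels, by \eqref{e:energy} and step a. This proves \eqref{e:Wuv} for smooth $u,v$ supported in $O_\tau$.

\smallskip\noindent
{\bf c.} For arbitrary $u\in U$ put $L_u\phi=\Psi^*(\phi u)$, so that $W_{uv}=L_v^*L_u$. By the proof of S2, the restriction of $L_u$ to each $L^2(I_j)$ has essential norm $(2(Zu,u)_\Gamma)^{1/2}$. Therefore
\[
\|W_{uv}-2(Zu,v)_\Gamma I\|_{\rm ess}\le C_\tau\|u\|_{L^2(\Gamma)}\|v\|_{L^2(\Gamma)}\qquad\text{for all }u,v\in U .
\]
Since $O_\tau$ has full measure, the fields of step b are dense in $L^2_\tn(\Gamma)$. Hence \eqref{e:Wuv} holds for all $u,v\in U$.
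\end{proof}

\subsection{Convex cavities}
From now on $\ve=\mu=1$, and $\Omega$ is smooth and convex with $K>0$. Its support function $p(\theta)=\max_{x\in\Gamma}\langle x,\theta\rangle$ is smooth on the sphere $\mathbb S^2$. We write $x(\theta)$ for the point of $\Gamma$ with normal $\theta$.

\begin{proof}[Proof of S4]
{\bf a.} Suppose that $p(\theta)+p(-\theta)=d$ for all $\theta$. Then $x(-\theta)=x(\theta)-d\,\theta$. To a smooth tangential field $f$ we associate the tangential field $a$ on $\mathbb S^2$ with $a(\nu(x))=K(x)^{-1/2}f(x)$. The map $f\mapsto a$ is unitary in $L^2$, and it turns $R$ into $a\mapsto a(-\,\cdot)$. In particular $R$ is a unitary involution.

For $\lambda=1+i\omega$, the superposition of plane waves
\[
(e,h)(x)=\frac{i\omega}{2\pi}\int_{\mathbb S^2}e^{\lambda\varphi_x(\theta)}\big(a(\theta),\,a(\theta)\times\theta\big)\,d\theta,
\qquad\varphi_x(\theta)=\langle x,\theta\rangle-p(\theta),
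\]
solves the two differential equations in \eqref{e:harmonic} exactly. We compute its traces by stationary phase.

Let $x\in\Gamma$. A point $\theta$ is critical for $\varphi_x$ if and only if $x$ lies on the normal line through $x(\theta)$. That line meets $\Gamma$ only at $x(\pm\theta)$, so the critical points are $\pm\nu(x)$. At $\nu(x)$ the critical value is $0$. The Hessian there is negative definite with determinant $1/K(x)$, since its eigenvalues are minus the principal radii of curvature. Because $\varphi_x(-\theta)=-d-\varphi_x(\theta)$, the critical value at $-\nu(x)$ is $-d$, and the Hessian has the opposite sign. With $q=e^{-\lambda d}$ we obtain
\[
e_\tn=(I-qR)f+O(|\omega|^{-1}),\qquad\nu\times h=(I+qR)f+O(|\omega|^{-1}).
\]
The remainder estimates hold in $C^1(\Gamma)$, since the critical values do not depend on $x$. By \eqref{e:Nbounded},
\[
\cN(\lambda)(I+qR)f=(I-qR)f+O(|\omega|^{-1})\quad\text{in }U'.
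\]
Note that $|q|=e^{-d}<1$ and $(I+qR)^{-1}=(I-qR)/(1-q^2)$. Taking $f=u$ and $f=Ru$, we find for every smooth $u$
\[
\cN(\lambda)u=u+2\sum_{j\ge1}e^{-jd\lambda}(-R)^ju+O(|\omega|^{-1}).
\]

\smallskip\noindent
{\bf b.} By Lemma~\ref{l:time} and \eqref{e:energy}, $W_{uv}\equiv X_{uv}$ for smooth $u,v$, where
\[
(Xg)(r)=2\Lambda^{-1}\sum_{j\in\mathbb Z}(-R)^jg(r-jd)
\]
and $g$ is extended by zero outside $(0,\tau)$. The eigenfields of $\Lambda$ are smooth. The sum is finite and $\Lambda^{-1}R^j$ is compact on $U$, so $\pi_nX\pi_n\to X$ in norm. Moreover,
\[
(Xg,g)_\cU=2\int_0^d\Big\|\sum_{j=0}^{n(r)-1}(-R)^jg(r+jd)\Big\|_{L^2(\Gamma)}^2dr,
\]
where $n(r)$ is the number of points $r+jd$ in $(0,\tau)$. Almost everywhere $n(r)$ equals $\lfloor\tau/d\rfloor$ or $\lceil\tau/d\rceil$, and each of these values is taken on an interval.

Thus $X$ is a direct integral of the operators $2J_n^*J_n$, $n=n(r)$, where
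\[
J_n\colon U^n\to L^2_\tn(\Gamma),\qquad J_n(g_0,\dots,g_{n-1})=\sum_j(-R)^jg_j .
\]
Since $J_nJ_n^*=D_n$, we get $\spe X=2\spec D_{\lfloor\tau/d\rfloor}\cup2\spec D_{\lceil\tau/d\rceil}$. For $n\ge1$ the operator $D_n$ is compact and injective, so this set accumulates at $0$. Corollary~\ref{c:reduction}~b) gives \eqref{e:width}.

\smallskip\noindent
{\bf c.} Now let $\Gamma$ be analytic and $\Omega$ not of constant width. We verify the hypothesis of S3. By strict convexity, every chord is transversal to $\Gamma$ at both ends.

Reflections cannot accumulate, by the argument of Halpern \cite{Ha}. Indeed, if the chord lengths $\ell_n$ were summable, the angles $\vartheta_n>0$ between the chords and $\Gamma$ would satisfy $\vartheta_n\asymp\ell_n$, because $K>0$. Taylor's formula gives $\vartheta_{n+1}=\vartheta_n+O(\ell_n^2)=\vartheta_n(1+O(\ell_n))$. So $\vartheta_n$ would tend both to $0$ and to a positive limit.

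Let $\psi_n(x)$ be the squared tangential velocity, at its $n$-th impact, of the normal ray from $x$. This is an analytic function on the connected surface $\Gamma$. Suppose that it vanishes identically. By the first variation formula, the total length of the first $n$ chords is then independent of $x$. At a critical point $\theta$ of the width $p(\theta)+p(-\theta)$, the chord from $x(\theta)$ to $x(-\theta)$ is normal at both ends, so this total length is $n$ times that width. Hence the largest and the smallest width coincide, contrary to our assumption.

Therefore each $\psi_n$ vanishes only on a set of zero area, and $O_\tau$ has full measure for every $\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:dichotomy}]
Here $\cB=\{1\}$, so $\spe P(t)$ is countable by S1 and S4. Then the whole spectrum is countable, and a self-adjoint operator with countable spectrum has a basis of eigenvectors.

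If the width is not constant, the value of $m(\tau)$ is read off from \eqref{e:oscillating}. For constant width, \eqref{e:width} gives $m(\tau)=\alpha/(\alpha+2\|D_n\|)$ with $n=\lceil\tau/d\rceil$. We have $\|D_1\|=\kappa_1$. Testing $D_n$ on a first eigenfield of $\Lambda$ shows that $\|D_n\|>\kappa_1$ for $n\ge2$, and that $\|D_n\|\ge n\kappa_1/2$ for all $n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABMW} G.~S. Alberti, M.~Brown, M.~Marletta and I.~Wood, \emph{Essential spectrum for Maxwell's equations}, Ann. Henri Poincar\'e 20 (2019); arXiv:1804.08952.

\bibitem{BL} D.~M. Barnett and J.~Lothe, \emph{Free surface (Rayleigh) waves in anisotropic elastic half-spaces: the surface impedance method}, Proc. Roy. Soc. London Ser. A 402 (1985).

\bibitem{BE} F.~Bucci and M.~Eller, \emph{An optimal control problem for Maxwell's equations}, arXiv:2411.03963 (2024).

\bibitem{BuL} N.~Burq and G.~Lebeau, \emph{Mesures de d\'efaut de compacit\'e, application au syst\`eme de Lam\'e}, Ann. Sci. \'Ecole Norm. Sup. (4) 34 (2001).

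\bibitem{DS} A.~N. Darinskii and A.~L. Shuvalov, \emph{Surface electromagnetic waves in anisotropic superlattices}, Phys. Rev. A 102 (2020).

\bibitem{DL} B.~Dehman and G.~Lebeau, \emph{Analysis of the HUM control operator and exact controllability for semilinear waves in uniform time}, SIAM J. Control Optim. 48 (2009).

\bibitem{El} M.~Eller, \emph{On symmetric hyperbolic boundary problems with nonhomogeneous conservative boundary conditions}, SIAM J. Math. Anal. 44 (2012).

\bibitem{FP} N.~Filonov and A.~Prokhorov, \emph{Regularity of electromagnetic fields in convex domains}, arXiv:1501.07081 (2015).

\bibitem{Fl} F.~Flandoli, \emph{A new approach to the L-Q-R problem for hyperbolic dynamics with boundary control}, in: Distributed Parameter Systems, Lect. Notes Control Inf. Sci. 102, Springer, 1987.

\bibitem{GL} P.~G\'erard and \'E.~Leichtnam, \emph{Ergodic properties of eigenfunctions for the Dirichlet problem}, Duke Math. J. 71 (1993).

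\bibitem{Ha} B.~Halpern, \emph{Strange billiard tables}, Trans. Amer. Math. Soc. 232 (1977).

\bibitem{HJZ} A.~Hastir, B.~Jacob and H.~Zwart, \emph{Riccati equations and LQ-optimal control for a class of hyperbolic PDEs}, arXiv:2503.11602 (2025).

\bibitem{Ho} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators III}, Springer, 1985.

\bibitem{KLS} Y.~Kurylev, M.~Lassas and E.~Somersalo, \emph{Maxwell's equations with scalar impedance: direct and inverse problems}, arXiv:math/0212291 (2002).

\bibitem{LT} I.~Lasiecka and R.~Triggiani, \emph{Control Theory for Partial Differential Equations: Continuous and Approximation Theories}, Vol.~II, Cambridge University Press, 2000.

\bibitem{La} M.~Lassas, \emph{The essential spectrum of the nonself-adjoint Maxwell operator in a bounded domain}, J. Math. Anal. Appl. 224 (1998).

\bibitem{LN} G.~Lebeau and M.~Nodet, \emph{Experimental study of the HUM control operator for linear waves}, Experiment. Math. 19 (2010); arXiv:0904.3509.

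\bibitem{Ta} D.~Tataru, \emph{On the regularity of boundary traces for the wave equation}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 26 (1998).

\bibitem{Tay} M.~E. Taylor, \emph{Reflection of singularities of solutions to systems of differential equations}, Comm. Pure Appl. Math. 28 (1975).

\end{thebibliography}

\end{document}
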